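# SHORT PROOFS OF THE WARM-START THEOREMS FOR INTERIOR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a primal-dual interior method is started from a point with small barrier parameter $\tilde\mu$ on the trajectory of another problem. Forsgren showed that the first step then solves an equality-constrained quadratic program up to an error $O(\tilde\mu)$. The result requires bounded data, strict complementarity, and rank and curvature conditions that persist as $\tilde\mu\to0$. We prove it by substituting the step directly into the optimality conditions of the quadratic program. We also prove his refinements for linear programs, possibly degenerate, with a fixed constraint matrix of full column rank and a well-defined trajectory. There, one matrix identity replaces Dikin's determinantal formula and four separate estimates.

**keywords:** warm start, interior method, sequential quadratic programming, degenerate linear programming.

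## 1. Introduction

We study the first step of a primal-dual interior method for the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ c(x)\ge0, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. The method is given a *warm start*: its initial point lies near the end of the barrier trajectory of another problem of the same form. The main theorem of Forsgren [3, Theorem 2] states that, under regularity conditions, this step is close to a sequential quadratic programming (SQP) step for the almost active constraints alone. His refinements for linear programming [3, Theorems 9 and 10] allow degeneracy. They determine which changes of the cost vector and right-hand side leave the step bounded. We give simpler proofs of all three theorems, which appear below as Theorems 1, 5 and 6.

For nonlinear programming, the proof in [3] introduces an auxiliary system with five block rows and compares it with the Newton system in a perturbation lemma. It then eliminates three blocks and matches the remainder with the quadratic program. We replace these steps by one residual estimate. Both proofs depend on the optimality system of the quadratic program remaining nonsingular in the limit. The use of this fact for barrier methods goes back at least to Gould [6]; see also S. J. Wright [10, Section 4].

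For linear programming, the proof in [3] uses Dikin's determinantal formula for weighted least-squares solutions [2], followed by separate arguments for the primal and dual upper and lower bounds. We instead multiply the normal matrix by an explicit matrix that makes it uniformly well conditioned. All four bounds can be read off from the product, and the lower bounds $\Omega(1/\tilde\mu)$ of [3] become $\Theta(1/\tilde\mu)$.

Projection onto the null space of a leading term is a standard device for singularly perturbed matrices; see, e.g., Avrachenkov, Haviv and Howlett [1]. For the role of range and null spaces of the active constraints in interior methods, see M. H. Wright [8] and S. J. Wright [10]. For a closely related analysis of degenerate linear programs, see Yildirim and Todd [11]. Beyond elementary linear algebra and compactness, the only result that we use without proof is the Goldman–Tucker theorem, and only in Section 4.

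## 2. Background

This section fixes the notation, which is essentially that of [3]. For a survey of interior methods, see Forsgren, Gill and Wright [4].

### 2.1 Perturbed optimality conditions

Let $\tilde f$ and $\tilde c$ define the problem that has already been solved. The initial point $(\tilde x,\tilde s,\tilde y)$ lies on its barrier trajectory, so that

$$
\nabla\tilde f(\tilde x)=\tilde c'(\tilde x)^T\tilde y,\qquad
\tilde c(\tilde x)=\tilde s,\qquad
\tilde Y\tilde Se=\tilde\mu e,\qquad \tilde s>0,\quad \tilde y>0. \tag{2}
$$

Here $\tilde Y=\operatorname{diag}(\tilde y)$, $\tilde S=\operatorname{diag}(\tilde s)$ and $e=(1,\dots,1)^T$.

We consider a family of such points with $\tilde\mu\to0$. Estimates written with $O$ or $\Theta$ hold for sufficiently small $\tilde\mu$, with constants independent of $\tilde\mu$. Norms are Euclidean. We use a fixed partition of $\{1,\dots,m\}$ into a set $\mathcal A$ of almost active constraints and its complement $\mathcal I$, either of which may be empty. As subscripts, these sets select components of vectors, rows of matrices, and diagonal blocks of diagonal matrices.

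### 2.2 Interior methods

The data of (1) at the initial point are denoted by

$$
g=\nabla f(\tilde x),\quad c=c(\tilde x),\quad A=c'(\tilde x),\quad
H=\nabla^2f(\tilde x)-\sum_{i=1}^m\tilde y_i\nabla^2c_i(\tilde x).
$$

The new barrier parameter $\mu$ may be fixed, or may vary with $\tilde\mu$ in a bounded set. We put $\delta=\mu-\tilde\mu$, so that $\delta=O(1)$. The primal-dual step is defined by the Newton equations

$$
H\Delta x-A^T\Delta y=-g+A^T\tilde y,\qquad
A\Delta x-\Delta s=\tilde s-c,\qquad
\tilde Y\Delta s+\tilde S\Delta y=\delta e. \tag{3}
$$

### 2.3 Equality-constrained quadratic programs

Consider minimizing $\frac12p^THp+q^Tp$ subject to $A_{\mathcal A}p=a$. With multiplier vector $\lambda$, the optimality conditions are

$$
K\begin{pmatrix}p\\ \lambda\end{pmatrix}=\begin{pmatrix}-q\\ a\end{pmatrix},
\qquad\text{where}\quad
K=\begin{pmatrix}H&-A_{\mathcal A}^T\\ A_{\mathcal A}&0\end{pmatrix}. \tag{4}
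$$

Suppose that $A_{\mathcal A}$ has full row rank and that $H$ is positive definite on $\operatorname{null}(A_{\mathcal A})$. A null vector $(p,\lambda)$ of $K$ satisfies $A_{\mathcal A}p=0$ and $p^THp=0$, so $p=0$ and then $\lambda=0$. Thus $K$ is nonsingular. The objective is strictly convex on the feasible set, so (4) gives the unique minimizer and its multipliers.

We shall use twice the following consequence of compactness: if a bounded family of square matrices has only nonsingular limit points as $\tilde\mu\to0$, then its inverses are $O(1)$.

## 3. The warm-start step for nonlinear programming

In this section $g$, $c$, $A$ and $H$ are bounded, as they are whenever $(\tilde x,\tilde y)$ is bounded. Conditions (i) and (ii) below are understood to hold also at the limit points of $(H,A_{\mathcal A})$. This is the sense in which the hypotheses are used in [3], where the proof of Lemma 1 takes the system to remain bounded and nonsingular as $\tilde\mu\to0$.

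**THEOREM 1 (Forsgren [3, Theorem 2])** *Let (2) and (3) hold. With the conventions just stated, suppose that*

*(i) the rows of $A_{\mathcal A}$ are linearly independent,*

*(ii) $H$ is positive definite on $\operatorname{null}(A_{\mathcal A})$,*

*(iii) $\tilde y_i=\Theta(\tilde\mu)$ for $i\in\mathcal I$, and*

*(iv) $\tilde s_i=\Theta(\tilde\mu)$ for $i\in\mathcal A$.*

*Let $p$ and $\lambda$ be the minimizer and the multiplier vector of*

$$
\begin{aligned}
&\underset{p\in\mathbb R^n}{\text{minimize}}&&\tfrac12p^THp+\bigl(g-\delta A_{\mathcal I}^T\tilde S_{\mathcal I}^{-1}e\bigr)^Tp\\
&\text{subject to}&&A_{\mathcal A}p=-c_{\mathcal A}+\delta\tilde Y_{\mathcal A}^{-1}e.
\end{aligned}\tag{5}
$$

*Then $\Delta x=p+O(\tilde\mu)$ and $\tilde y_{\mathcal A}+\Delta y_{\mathcal A}=\lambda+O(\tilde\mu)$.*

**Proof** In terms of $s^+=\tilde s+\Delta s$ and $y^+=\tilde y+\Delta y$, equations (3) read

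$$
g+H\Delta x=A^Ty^+,\qquad c+A\Delta x=s^+,\qquad
\tilde y_is_i^++\tilde s_iy_i^+=\delta+2\tilde\mu. \tag{6}
$$

Put $z=(\Delta x,y^+_{\mathcal A})$, $z^*=(p,\lambda)$ and $\rho=\tilde\mu(1+\|z\|)$. Both $s^+$ and $y_{\mathcal A}^+$ are $O(1+\|z\|)$. Divide the last equation of (6) by $\tilde y_i=\tilde\mu/\tilde s_i=\Theta(1)$ if $i\in\mathcal A$, and by $\tilde s_i=\tilde\mu/\tilde y_i=\Theta(1)$ if $i\in\mathcal I$. By (iii) and (iv), this gives

$$
s^+_{\mathcal A}=\delta\tilde Y_{\mathcal A}^{-1}e+O(\rho),\qquad
y^+_{\mathcal I}=\delta\tilde S_{\mathcal I}^{-1}e+O(\rho).
$$

The first two equations of (6), and conditions (4) for problem (5), now yield

$$
Kz=\begin{pmatrix}-g+A_{\mathcal I}^Ty^+_{\mathcal I}\\ -c_{\mathcal A}+s^+_{\mathcal A}\end{pmatrix}=Kz^*+O(\rho).
$$

By (i), (ii) and Section 2.3, $K^{-1}=O(1)$. Hence $z^*=O(1)$ and, for some constant $C$,

$$
\|z-z^*\|\le C\rho\le C\tilde\mu\bigl(1+\|z^*\|+\|z-z^*\|\bigr).
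$$

Once $C\tilde\mu\le\frac12$, we obtain $\|z-z^*\|\le2C\tilde\mu(1+\|z^*\|)=O(\tilde\mu)$. ■

Setting $\delta=0$ gives the SQP interpretation.

**COROLLARY 2 (Forsgren [3, Corollary 3])** *Under the assumptions of Theorem 1, let $\mu=\tilde\mu$. Then $\Delta x$ and $\tilde y_{\mathcal A}+\Delta y_{\mathcal A}$ are within $O(\tilde\mu)$ of the solution and the multipliers of the problem of minimizing $\frac12p^THp+g^Tp$ subject to $A_{\mathcal A}p=-c_{\mathcal A}$.*

The convention on limit points cannot be dropped. Take $n=m=1$, $c(x)=\tilde c(x)=1+x$, $\tilde f(x)=x^2/2$, $f(x)=x+x^3/6$ and $\mu=\tilde\mu$. For $t>0$, conditions (2) hold with $\tilde x=\tilde y=t$, $\tilde s=1+t$ and $\tilde\mu=t(1+t)$. Here $\mathcal A$ is empty, and $H=t$ is positive but tends to zero. We find $p=-g/t$ and $\Delta x=-(g-t)/(t+t/(1+t))$, where $g=1+t^2/2$. Thus $t(\Delta x-p)\to\frac12$ as $t\to0$, and the error is unbounded.

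## 4. The warm-start step for linear programming

Now let the new and the old problem be

$$
\underset{x}{\text{minimize}}\ \ d^Tx\quad\text{subject to}\ \ Ax\ge b,
\qquad\qquad
\underset{x}{\text{minimize}}\ \ \tilde d^Tx\quad\text{subject to}\ \ Ax\ge\tilde b,
$$

respectively. Call $(s,y)\ge0$ a *feasible pair* if $s=Ax-\tilde b$ for some $x$ and $A^Ty=\tilde d$. By (2), $(\tilde s,\tilde y)$ is such a pair. Throughout this section, as in [3], the data are fixed, $A$ has full column rank, and a strictly positive feasible pair exists. No assumption is made on the rank of $A_{\mathcal A}$.

Let $\tilde W=\tilde S^{-1}\tilde Y$, and let the columns of $Z$ be a fixed basis of $\operatorname{null}(A^T)$. If $m=n$, the terms below that contain $Z$ vanish. Put

$$
N=A^T\tilde WA,\qquad M=Z^T\tilde W^{-1}Z,\qquad r=b-\tilde b+\delta\tilde Y^{-1}e.
$$

Eliminating $\Delta s$ from (3) leaves $A^T\Delta y=d-\tilde d$ and $A\Delta x+\tilde W^{-1}\Delta y=r$. Therefore

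$$
\Delta x=N^{-1}(\tilde d-d)+N^{-1}A^T\tilde Wr, \tag{7}
$$

$$
\Delta y=\tilde WAN^{-1}(d-\tilde d)+Qr, \tag{8}
$$

where

$$
Q=\tilde W(I-AN^{-1}A^T\tilde W)=ZM^{-1}Z^T. \tag{9}
$$

To verify the second expression in (9), note that the first satisfies $A^TQ=0$ and $Z^T\tilde W^{-1}Q=Z^T$. Hence $Q=ZX$ for a matrix $X$ with $MX=Z^T$.

The Goldman–Tucker theorem [5] states that if a feasible pair exists, then there is a feasible pair $(s^*,y^*)$ with $(s^*)^Ty^*=0$ and $s^*+y^*>0$. We fix one and define

$$
\mathcal A=\{i:y_i^*>0\},\qquad \mathcal I=\{i:s_i^*>0\}.
$$

The next lemma shows that this is the partition used in [3]. The lemma and its proof are standard; see, e.g., S. J. Wright [9, Lemma 5.13].

**LEMMA 3** *For $i\in\mathcal A$ we have $\tilde s_i=\Theta(\tilde\mu)$ and $\tilde W_{ii}=\Theta(1/\tilde\mu)$. For $i\in\mathcal I$ we have $\tilde y_i=\Theta(\tilde\mu)$ and $\tilde W_{ii}=\Theta(\tilde\mu)$.*

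**Proof** For any feasible pair, $\tilde s-s\in\operatorname{range}(A)$ is orthogonal to $\tilde y-y\in\operatorname{null}(A^T)$, so

$$
\tilde s^Ty+s^T\tilde y=m\tilde\mu+s^Ty.
$$

Taking a strictly positive pair shows that $\tilde s$ and $\tilde y$ are bounded. Since $\tilde s_i\tilde y_i=\tilde\mu$, all their components are then at least a positive constant times $\tilde\mu$. Taking $(s^*,y^*)$ shows that $\tilde s_{\mathcal A}$ and $\tilde y_{\mathcal I}$ are $O(\tilde\mu)$. Finally, $\tilde W_{ii}=\tilde\mu/\tilde s_i^2=\tilde y_i^2/\tilde\mu$. ■

Thus both $N$ and $M$ are normal matrices with weights of the two sizes $1/\tilde\mu$ and $\tilde\mu$. One lemma covers them both.

**LEMMA 4** *Let $F$ be a fixed matrix of full column rank, with its rows split into blocks $F_1$ and $F_2$. Let $D=\operatorname{diag}(\tilde\mu^{-1}D_1,\tilde\mu D_2)$ be split accordingly, where $D_1$ and $D_2$ are diagonal with positive diagonal entries of order $\Theta(1)$.*

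*(a) For a fixed vector $h$, the norm of $(F^TDF)^{-1}h$ is $O(\tilde\mu)$ if $h\in\operatorname{range}(F_1^T)$, and $\Theta(1/\tilde\mu)$ otherwise.*

*(b) $(F^TDF)^{-1}F^TD=O(1)$.*

**Proof** Let $E_j=F_j^TD_jF_j$, and let $P$ be the orthogonal projector onto $\operatorname{null}(F_1)$. Since $PE_1=0$,

$$
G:=(\tilde\mu I+\tilde\mu^{-1}P)\,F^TDF=E_1+PE_2+\tilde\mu^2E_2. \tag{10}
$$

Thus $G$ is bounded, and each of its limit points has the form $\bar E_1+P\bar E_2$, where $\bar E_j=F_j^T\bar D_jF_j$ and $\bar D_j$ is positive definite.

Such a matrix is nonsingular. Indeed, if $\bar E_1v+P\bar E_2v=0$, then both terms vanish, because they are orthogonal. The first gives $F_1v=0$, so $v=Pv$. The second then gives $v^T\bar E_2v=v^TP\bar E_2v=0$, so $F_2v=0$. Hence $v=0$.

It follows that $G^{-1}$ is bounded as well as $G$. By (10),

$$
(F^TDF)^{-1}h=G^{-1}\bigl(\tilde\mu h+\tilde\mu^{-1}Ph\bigr).
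$$

This proves (a), since $Ph=0$ exactly when $h\in\operatorname{range}(F_1^T)$.

Each column of $F^TD$ is either $O(1/\tilde\mu)$ times a column of $F_1^T$ or $O(\tilde\mu)$ times a column of $F_2^T$. Applying (a) to these fixed columns gives (b). ■

Part (b) is known to hold for arbitrary positive diagonal weights; see Dikin [2] and Stewart [7]. We do not need that stronger result.

**THEOREM 5 (cf. Forsgren [3, Theorem 9])** *Under the assumptions of this section, if $\tilde d-d\in\operatorname{range}(A_{\mathcal A}^T)$, then $\Delta x$ is bounded and*

$$
\Delta x=(A^T\tilde WA)^{-1}A^T\tilde W\bigl(b-\tilde b+\delta\tilde Y^{-1}e\bigr)+O(\tilde\mu).
$$

*If not, then $\|\Delta x\|=\Theta(1/\tilde\mu)$.*

**Proof** Since $A^T\tilde W\tilde Y^{-1}e=A^T\tilde y/\tilde\mu=\tilde d/\tilde\mu$, equation (7) reads

$$
\Delta x=N^{-1}(\tilde d-d)+N^{-1}A^T\tilde W(b-\tilde b)+\frac{\delta}{\tilde\mu}N^{-1}\tilde d.
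$$

Apply Lemma 4 with $F=A$, $F_1=A_{\mathcal A}$ and $D=\tilde W$. The second term is bounded by (b). The third is bounded by (a), because $\tilde d=A_{\mathcal A}^Ty^*_{\mathcal A}$. By (a) again, the norm of the first term is $O(\tilde\mu)$ if the range condition holds, and $\Theta(1/\tilde\mu)$ if it fails. ■

The dual step is treated in the same way, with $\mathcal A$ and $\mathcal I$ interchanged.

**THEOREM 6 (cf. Forsgren [3, Theorem 10])** *Under the assumptions of this section, if $b_{\mathcal A}-\tilde b_{\mathcal A}\in\operatorname{range}(A_{\mathcal A})$, then $\Delta y$ is bounded and*

$$
\Delta y=\tilde WA(A^T\tilde WA)^{-1}(d-\tilde d)+\delta Q\tilde Y^{-1}e+O(\tilde\mu),
$$

*where $Q$ is given by either expression in (9). If not, then $\|\Delta y\|=\Theta(1/\tilde\mu)$.*

**Proof** Since $Z^T\tilde Y^{-1}e=Z^T\tilde s/\tilde\mu=Z^Ts^*/\tilde\mu$, equation (8) reads

$$
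\Delta y=Q(b-\tilde b)+\tilde WAN^{-1}(d-\tilde d)+\frac{\delta}{\tilde\mu}Qs^*.
$$

The second term is bounded, because $\tilde WAN^{-1}$ is the transpose of the bounded matrix $N^{-1}A^T\tilde W$.

For a fixed vector $u$, we have $Z^Tu\in\operatorname{range}(Z_{\mathcal I}^T)$ exactly when $u$ is the sum of a vector supported on $\mathcal I$ and a vector in $\operatorname{null}(Z^T)=\operatorname{range}(A)$. This is equivalent to $u_{\mathcal A}\in\operatorname{range}(A_{\mathcal A})$. Apply Lemma 4(a) with $F=Z$, $F_1=Z_{\mathcal I}$ and $D=\tilde W^{-1}$. As $Z$ is fixed and has full column rank, the norm of $Qu=ZM^{-1}Z^Tu$ is $O(\tilde\mu)$ in this case, and $\Theta(1/\tilde\mu)$ otherwise.

Taking $u=s^*$, for which $u_{\mathcal A}=0$, bounds the third term. Taking $u=b-\tilde b$ gives the two alternatives. ■

### 4.1 Example of a degenerate linear program

Repeating the active constraint in the example of [3, Section 4.1] gives a problem in which both steps can be unbounded. Let

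$$
A=\begin{pmatrix}1&0\\-1&0\\0&1\\0&1\end{pmatrix},\qquad
\tilde b=\begin{pmatrix}-1\\-1\\0\\0\end{pmatrix},\qquad
\tilde d=\begin{pmatrix}0\\2\end{pmatrix}.
$$

The trajectory is $\tilde x=(0,\tilde\mu)^T$, $\tilde s=(1,1,\tilde\mu,\tilde\mu)^T$ and $\tilde y=(\tilde\mu,\tilde\mu,1,1)^T$, so $\mathcal A=\{3,4\}$. The matrix $N=\operatorname{diag}(2\tilde\mu,2/\tilde\mu)$ is ill conditioned. With $P=\operatorname{diag}(1,0)$, identity (10) turns it into $G=\operatorname{diag}(2+2\tilde\mu^2,2)$.

Formulas (7) and (8) give

$$
\Delta x_1=-\frac{d_1}{2\tilde\mu}+\frac{b_1-b_2}{2},\qquad
\Delta y_3=\frac{b_3-b_4}{2\tilde\mu}+\frac{d_2-2}{2}.
$$

The unbounded terms disappear exactly when $d_1=0$ and $b_3=b_4$, respectively. These are the range conditions of Theorems 5 and 6.

## 5. Summary

Under Forsgren's regularity conditions, the warm-start step satisfies the optimality conditions of (5) up to a small residual, and this alone proves his main theorem. For linear programs with a fixed constraint matrix of full column rank and a well-defined trajectory, identity (10) takes the place of those conditions. Applied to $A$ it describes the primal step, and applied to $Z$ it describes the dual step. Each step is either bounded or of exact order $1/\tilde\mu$.

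## References

[1] K. E. Avrachenkov, M. Haviv, and P. G. Howlett. Inversion of analytic matrix functions that are singular at the origin. *SIAM J. Matrix Anal. Appl.*, 22:1175–1189, 2001.

[2] I. I. Dikin. On the speed of an iterative process. *Upravlyaemye Sistemy*, 12:54–60, 1974.

[3] A. Forsgren. On warm starts for interior methods. In F. Ceragioli, A. Dontchev, H. Furuta, K. Marti, and L. Pandolfi, editors, *System Modeling and Optimization*, IFIP volume 199, pages 51–66. Springer, Boston, 2006.

[4] A. Forsgren, P. E. Gill, and M. H. Wright. Interior methods for nonlinear optimization. *SIAM Rev.*, 44:525–597, 2002.

[5] A. J. Goldman and A. W. Tucker. Theory of linear programming. In H. W. Kuhn and A. W. Tucker, editors, *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

[6] N. I. M. Gould. On the accurate determination of search directions for simple differentiable penalty functions. *IMA J. Numer. Anal.*, 6:357–372, 1986.

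[7] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[8] M. H. Wright. Some properties of the Hessian of the logarithmic barrier function. *Math. Program.*, 67:265–295, 1994.

[9] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, 1997.

[10] S. J. Wright. Effects of finite-precision arithmetic on interior-point methods for nonlinear programming. *SIAM J. Optim.*, 12:36–78, 2001.

[11] E. A. Yildirim and M. J. Todd. An interior-point approach to sensitivity analysis in degenerate linear programs. *SIAM J. Optim.*, 12:692–714, 2002.
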